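\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\HH{{\mathcal H}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title[Small deviations and equivalent metrics]{On small deviations of Gaussian processes with equivalent metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lifshits and Weber gave examples of Gaussian processes with polynomial entropy numbers whose small deviation probabilities are as large as $\exp(-C\log^2\frac1\e)$. We show that \emph{every} Gaussian process with at most polynomial entropy numbers can be given this lower bound by changing its canonical metric by a factor arbitrarily close to $1$. The exponent $2$ is optimal in this class. For every Gaussian process whose logarithmic entropy has upper exponent $\gamma<2$, we also prove that the infimum of the upper small deviation exponents of the processes with an equivalent metric is $2\gamma/(2-\gamma)$. Here the equivalence constant is allowed to grow as the infimum is approached. Both results rest on a nonlinear Johnson--Lindenstrauss theorem which treats all scales at once with bounded distortion.
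\end{abstract}
\maketitle

\noindent{\small{\bf AMS Mathematics Subject Classification}: Primary 60G15; Secondary 46B85.}

\noindent{\small{\bf Keywords and phrases}: small deviations, entropy numbers, majorizing measures, dimension reduction, bi-Lipschitz embeddings.}

\section{Introduction--Preliminaries}

Let $\{X(t),t\in T\}$ be a centered Gaussian process with canonical metric $d_X(s,t)=\|X(s)-X(t)\|_2$. Its expected supremum, its modulus of continuity and the order of its large deviations can be estimated as soon as $d_X$ is known up to a constant factor. For the small deviation function
$$\phi_X(\e)=-\log\P\{\osc X\le\e\},\qquad \osc X=\sup_{s,t\in T}|X(s)-X(t)|,$$
the same information gives estimates in one direction. Let $N(\e)=N(T,d_X,\e)$ be the least number of closed balls of radius $\e$, centered in $T$, which cover $T$. Talagrand \cite{T} proved in particular that $N(\e)\preceq\e^{-a}$ implies $\phi_X(\e)\preceq\e^{-a}$, and other growth rates were treated by Aurzada and Lifshits \cite{AL}. Weber \cite[Theorem 3.1]{W} obtained a bound of the form
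\begin{equation}\label{weber}
\phi_X(\e)\preceq N_\delta\log\tfrac1\e .
\end{equation}
Here $N_\delta$ is the size of a partition of $T$ into sets of diameter at most $\delta$, and $\delta$ is chosen so that the scales below $\delta$ contribute at most a multiple of $\e$ to a majorizing measure sum.

These estimates cannot be reversed. The lacunary series of Lifshits \cite{Lif}, and the series built on Loud's functions in \cite[Section 2]{W}, have polynomial entropy numbers and yet $\phi_X(\e)\approx\log^2\frac1\e$. Two-sided results require the convex hull of the set $\{X(t)\}\subset L^2$. This is so in the theorem of Kuelbs and Li \cite{KL}, and in the recent general characterization of Mourtada \cite{M}, who also shows that convexity cannot be dropped from it.

We ask how special the examples of Lifshits and Weber are. Call a Gaussian process $Y$ on $T$ a \emph{$K$-copy} of $X$ if
$$K^{-1}d_X(s,t)\le d_Y(s,t)\le d_X(s,t)\qquad(\forall s,t\in T),$$
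and a \emph{copy} if this holds for some $K$. Up to the factor $K$, a copy has the same entropy numbers and majorizing measure integrals as $X$, on every subset of $T$. Given $X$, how small can $\phi_Y$ be?

In Section 2 we construct copies whose expansions converge very quickly. In Section 3 we deduce that they satisfy \eqref{weber} with $N_\delta$ replaced by a quantity which is logarithmic in the entropy numbers. It follows that every process with $N(\e)\preceq\e^{-a}$ has, for each $K>1$, a $K$-copy
$$Y(t)=\sum_{n\ge1}g_n\varphi_n(t),\qquad \sup_T|\varphi_n|\le Ce^{-cn},\qquad \phi_Y(\e)\preceq\log^2\tfrac1\e .$$
Thus series of the Lifshits--Weber type occur arbitrarily close to every Gaussian metric of polynomial entropy. In Section 4 we treat larger entropy. We show that when $\log N$ has upper exponent $\gamma<2$, the infimum of the upper exponents of $\phi_Y$ over all copies is $2\gamma/(2-\gamma)$. This is the Kuelbs--Li relation, with the index set in place of its convex hull. In Section 5 we show that every copy of the sequence $g_n/n$ has $\phi_Y(\e)\succeq\log^2\frac1\e$, so the rate above is optimal.

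Special metrics were understood before. If $d_X$ is equivalent to a power $\rho^\alpha$, $\alpha<1$, of a doubling metric $\rho$, Assouad's theorem \cite{A} gives a copy of finite rank. If $d_X=\rho^\alpha$ and $\rho$ is also Hilbertian, $K$ can be taken close to $1$ \cite{BRS,GK}. In these results the exponent $\alpha<1$ makes the contributions of different scales summable. We assume neither such an exponent nor doubling. For arbitrary sets, the closest result we know is that of Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR}. They embed an ordered finite set so that its first $j$ points use $(\log j)^{O(1)}$ coordinates, but with distortion $O(\log\log j)$ on these points.

Our proof borrows three devices. The use of the Gaussian kernel together with the theorems of Johnson--Lindenstrauss and Kirszbraun comes from \cite{GK}. The grouping of scales into residue classes comes from \cite{A}. Making up a defect in a metric by a small, fast oscillation is the idea of Nash \cite{N}.

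\smallskip
\noindent{\bf Notation and convention.} Gaussian processes are centered and separable, and $d_X$ is not identically zero. The variables $g,g_1,g_2,\ldots$ are independent and standard Gaussian. We write $f\preceq h$ if $f(\e)\le Ch(\e)$ for small $\e$, and $f\approx h$ if also $h\preceq f$. Constants $c,C$ may change from line to line. Hilbert spaces are real, $|\cdot|$ denotes their norms, and $\|D^2F\|$ is the supremum of $|D^2F(x)[v,v']|$ over all $x$ and all unit vectors $v,v'$. We use the following classical facts, in which the constants are absolute. For the last three see \cite{LT}.
\begin{itemize}
\item (Johnson--Lindenstrauss \cite{JL}) Let $0<\eta<1$, and let $B$ be a subset of a Hilbert space with at most $n$ points, $n\ge2$. There is $J:B\to\R^m$ with $m\le C\eta^{-2}\log n$ and $(1-\eta)|z-z'|\le|J(z)-J(z')|\le|z-z'|$.
\item (Kirszbraun \cite{K}) A $1$-Lipschitz map from a subset of a Euclidean space to $\R^m$ has a $1$-Lipschitz extension to the whole space.
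\item (Dudley, Fernique) If $d_Y\le d$, where $d$ is a pseudometric of diameter at most $\Delta$, then $\E\osc Y\le C\int_0^\Delta(\log N(T,d,u))^{1/2}du$. Also $\E\osc Y\le C\sup_t\int_0^\Delta(\log\frac1{\mu(B_d(t,u))})^{1/2}du$ for every probability measure $\mu$ on $T$.
\item (Sudakov) If $t_1,\ldots,t_M$ are at mutual $d_Y$-distances at least $u$, then $\E\max_iY(t_i)\ge cu\sqrt{\log M}$.
\item (Concentration) If $S$ is the maximum of a centered Gaussian vector with variances at most $u^2$, then $\P\{S\le\E S-x\}\le e^{-x^2/2u^2}$ for $x\ge0$.
\end{itemize}

\section{Embeddings with Rapidly Decreasing Coordinates}

In this section $T$ is a subset of a Hilbert space $\HH$, with $0\in T$ and $\diam T=1$. We assume that its entropy numbers satisfy, for some $u_0>0$,
\begin{equation}\label{growth}
2\le N(u)\le\exp(u^{-3})\qquad(0<u\le u_0).
\end{equation}
By Sudakov's inequality, this is automatic for the index set of a bounded Gaussian process. Put
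\begin{equation}\label{defs}
\Lambda(\delta)=\int_\delta^{1/2}\frac{\log N(u)}{u\log\frac1u}\,du,\qquad K_A=\Big(1+\frac5{\log A}\Big)^{1/2}\quad(A>1).
\end{equation}

\begin{theorem}\label{embed}
Assume \eqref{growth} and let $A>1$. There are a constant $C$ and a map $F=(\varphi_n)_{n\ge1}:T\to\ell_2$ with $F(0)=0$ such that
\begin{equation}\label{bilip}
K_A^{-1}|x-y|\le|F(x)-F(y)|\le|x-y|\qquad(\forall x,y\in T),
\end{equation}
and, for all sufficiently small $\delta$,
\begin{equation}\label{tail}
\sup_{x\in T}\sum_{n>C\Lambda(\delta^A)}\varphi_n(x)^2\le\delta^2 .
\end{equation}
\end{theorem}

A large $A$ gives an almost isometric map. A value of $A$ close to $1$ gives the best dimensions.

The Johnson--Lindenstrauss lemma provides one block of coordinates for each range of distances. The difficulty is that a block goes on contributing at all smaller distances, so that the squared Lipschitz constants add up. We therefore make each block smooth. Far below its range it is then almost linear, and the next block has to supply only the missing part of the Euclidean quadratic form. The two lemmas below carry out these two steps.

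Fix $0<\eta\le1/20$.

\begin{lemma}\label{smooth}
Let $G$ be a $2$-Lipschitz map from $\HH$ to a Hilbert space $\HH'$, with $|G|\le1$ on $T$. Let $0<b\le\min(\eta,u_0)$. There is a $1$-Lipschitz $C^2$ map $\Psi:\HH'\to\R^m$ with
$$m\le C\eta^{-2}\log N(\eta b),\qquad\|D^2\Psi\|\le b^{-8},\qquad\Psi(G(0))=0,$$
such that for all $x,y\in T$,
\begin{equation}\label{sjl}
|\Psi(G(x))-\Psi(G(y))|\ge(1-\eta)|G(x)-G(y)|-10\eta b .
\end{equation}
\end{lemma}

\begin{proof}
Let $T'\subset T$ be an $\eta b$-net with $n=N(\eta b)$ points. Since $\eta b\ge b^2$, we have $\log n\le b^{-6}$. Let $B=G(T')$ and let $V$ be the linear span of $B$. Take a Johnson--Lindenstrauss map on $B$ and extend it to a $1$-Lipschitz map $J:V\to\R^m$. Let $P$ be the nearest point projection of $V$ onto the convex hull of $B$. With $Z$ a standard Gaussian vector of $V$ and $\sigma=b^8$, put
$$\Psi(z)=\E J(P(z+\sigma Z)),\qquad z\in V.$$
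Extend $\Psi$ to $\HH'$ by composing with the orthogonal projection onto $V$.

The map $h=J\circ P$ is $1$-Lipschitz, hence differentiable almost everywhere. So $\Psi$ is $1$-Lipschitz and smooth, and on $V$,
$$D^2\Psi(z)[v,v']=\sigma^{-1}\E\big[\langle Z,v'\rangle\,Dh(z+\sigma Z)v\big].$$
This gives $\|D^2\Psi\|\le\sigma^{-1}$.

Let $z\in B$ and $z^*=P(z+\sigma Z)$. Since $z$ lies in the convex hull of $B$, we have $\langle z+\sigma Z-z^*,z-z^*\rangle\le0$. Therefore
$$\E|z^*-z|^2\le\sigma\,\E\langle Z,z^*-z\rangle\le\sigma\,\E\max_{z'\in B}\langle Z,z'\rangle\le\sigma\sqrt{2\log n}\le b^4 .$$
Thus $|\Psi(z)-J(z)|\le b^2\le\eta b$, and
$$|\Psi(z)-\Psi(z')|\ge(1-\eta)|z-z'|-2\eta b\qquad(z,z'\in B).$$
Every point of $G(T)$ is within $2\eta b$ of $B$, whence \eqref{sjl}. Subtracting a constant from $\Psi$ gives $\Psi(G(0))=0$.
\end{proof}

Say that a $C^2$ map $F$ from $\HH$ to a Hilbert space is \emph{$\lambda$-short} if
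$$|F(x)-F(y)|^2\le\lambda|x-y|^2\quad\hbox{and}\quad\|DF(x)\|^2\le\lambda\qquad(\forall x,y\in T).$$

\begin{lemma}\label{step}
Let $1\le\lambda\le2$, $0<q\le\min(\eta/10,u_0)$ and $0<b\le a\le q^{12}$. Let $F$ be $\lambda$-short with $\|D^2F\|\le1/q$. There is a $C^2$ map $f:\HH\to\R^m$ with
$$m\le C\eta^{-2}\log N(\eta b),\qquad f(0)=0,\qquad|f|\le2a/\eta,$$
such that $F'=(F,f)$ has the following properties.
\begin{itemize}
\item[a)] $F'$ is $(\lambda+10q)$-short and $\|D^2F'\|\le b^{-9}$.
\item[b)] If $x,y\in T$ and $b\le|x-y|\le a$, then $|F'(x)-F'(y)|\ge(1-15\eta)|x-y|$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\beta=q^{-10}$ and $\rho=a/\eta$. Then $b\le\rho\le q^{11}$ and $\beta\rho\le q$.

\smallskip
\emph{A partition of unity.} Let $z_1,\ldots,z_n\in T$ be a $q^2$-net with $\log n\le q^{-6}$. For $x\in\HH$ put
$$w_j(x)=\frac{e^{-\beta|x-z_j|^2}}{\sum_ie^{-\beta|x-z_i|^2}},\qquad\theta_j=\sqrt{w_j},\qquad\bar z=\sum_jw_jz_j .$$
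Differentiation gives
$$D\theta_j\,v=\beta\theta_j\langle z_j-\bar z,v\rangle,\qquad D\bar z\,v=2\beta\sum_jw_j\langle z_j-\bar z,v\rangle(z_j-\bar z).$$
As $|z_j-\bar z|\le1$, we get for unit vectors $v,v'$,
\begin{equation}\label{theta}
|D\theta_j\,v|\le\beta\theta_j,\qquad|D^2\theta_j[v,v']|\le3\beta^2\theta_j .
\end{equation}
Further, $\beta|x-z_j|^2\le\log\frac1{w_j(x)}+\beta\min_i|x-z_i|^2$ and $\sum_jw_j\log\frac1{w_j}\le\log n$. Hence, if ${\rm dist}(x,T)\le q^2$,
\begin{equation}\label{gibbs}
\sum_jw_j(x)|x-z_j|^2\le\frac{\log n}\beta+4q^4\le5q^4 .
\end{equation}

\smallskip
\emph{The missing part of the metric.} Let $W$ be an isonormal Gaussian process on $\HH$. Put $\Gamma(x)=\rho\,e^{iW(x)/\rho}$, an element of the complex $L^2$ space regarded as a real Hilbert space. The map $\Gamma$ is $C^2$, with
$$D\Gamma(x)v=iW(v)e^{iW(x)/\rho},\qquad D^2\Gamma(x)[v,v']=-\rho^{-1}W(v)W(v')e^{iW(x)/\rho}.$$
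Consequently
\begin{equation}\label{gamma}
|\Gamma|=\rho,\qquad|D\Gamma\,v|=|v|,\qquad\langle\Gamma,D\Gamma\,v\rangle=0,\qquad\|D^2\Gamma\|\le\sqrt3/\rho .
\end{equation}
Since $F$ is $\lambda$-short, we may define
$$S_j=\big(\lambda I-DF(z_j)^*DF(z_j)\big)^{1/2},\qquad G(x)=\big(\theta_j(x)\,\Gamma(S_jx)\big)_{j\le n}.$$
Then $\|S_j\|\le\sqrt2$ and $|G|=\rho$. By \eqref{gamma}, for a unit vector $v$,
\begin{equation}\label{dg}
|DG(x)v|^2=\rho^2\sum_j|D\theta_j(x)v|^2+\lambda-\sum_jw_j(x)|DF(z_j)v|^2 .
\end{equation}
By \eqref{theta} the first term is at most $q^2$. In particular $G$ is $2$-Lipschitz on $\HH$. The product rule, with \eqref{theta} and \eqref{gamma}, also gives
$$\|D^2G\|\le3\beta^2\rho+2\sqrt2\,\beta+2\sqrt3/\rho\le4/\rho .$$

Put $\Phi=(F,G)$, and let ${\rm dist}(x,T)\le q^2$. By Minkowski's inequality, the bound on $D^2F$ and \eqref{gibbs}, the two numbers
$$\Big(\sum_jw_j(x)|DF(z_j)v|^2\Big)^{1/2}\qquad\hbox{and}\qquad|DF(x)v|$$
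differ by at most $3q$. The first is at most $\sqrt2$, so their squares differ by at most $3q(2\sqrt2+3q)\le9q$. By \eqref{dg},
\begin{equation}\label{iso}
\big|\,|D\Phi(x)v|^2-\lambda\,\big|\le10q\qquad({\rm dist}(x,T)\le q^2,\ |v|=1).
\end{equation}

Let $x,y\in T$. If $|x-y|\le q^2$, then \eqref{iso} holds along the segment $[x,y]$, so $|\Phi(x)-\Phi(y)|^2\le(\lambda+10q)|x-y|^2$. If $|x-y|>q^2$, the same inequality holds, because $F$ is $\lambda$-short and $|G(x)-G(y)|\le2\rho\le2q^9|x-y|$. Thus $\Phi$ is $(\lambda+10q)$-short.

Moreover $\|D^2\Phi\|\le5/\rho$. If $|x-y|\le a=\eta\rho$, Taylor's formula and \eqref{iso} yield
\begin{equation}\label{low}
|\Phi(x)-\Phi(y)|\ge\big(1-10q-\tfrac52\eta\big)|x-y|\ge(1-4\eta)|x-y| .
\end{equation}

\smallskip
\emph{Reduction of the dimension.} Apply Lemma \ref{smooth} to $G$ and put $f=\Psi\circ G$. Since $\Psi$ is $1$-Lipschitz, $|f|\le2\rho$, and $F'=(F,f)$ is $(\lambda+10q)$-short because $\Phi$ is. By the chain rule,
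$$\|D^2F'\|\le q^{-1}+4b^{-8}+4/\rho\le9b^{-8}\le b^{-9}.$$
This proves a). For $x,y$ as in b), \eqref{sjl} and \eqref{low} give
$$|F'(x)-F'(y)|\ge(1-\eta)|\Phi(x)-\Phi(y)|-10\eta b\ge(1-15\eta)|x-y| .\qedhere$$
\end{proof}

Lemma \ref{step} can be applied again to $F'$, with $b^9$ in place of $q$. The distances between $b^{108}$ and $b$ are then left out. We cover them by running several such inductions side by side.

\begin{proof}[Proof of Theorem \ref{embed}]
As $\log108<5$, there is $A'\in(1,A)$ with $\log108/\log A'<5/\log A$. For an integer $\ell\ge1$ put
$$\kappa=(A')^{1/\ell},\qquad L=\ell+\Big\lceil\frac{\ell\log108}{\log A'}\Big\rceil,$$
so that $\kappa^{L-\ell}\ge108$. Fix $\ell$ so large that $\kappa^{\ell+3}\le A$ and $L/\ell<K_A^2$. Next fix $\eta\le1/20$ such that
\begin{equation}\label{eta}
\frac{\ell(1-15\eta)^2}{L(1+\eta)}\ge K_A^{-2}.
\end{equation}
Finally let $r_k=r_0^{\kappa^k}$, $k\ge0$, with $r_0$ so small that
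$$r_0\le\min(\eta/10,u_0),\qquad r_0^{\kappa-1}\le\eta,\qquad10\sum_{k\ge0}r_k^9\le\eta .$$

We construct maps $f_k:\HH\to\R^{m_k}$ with $f_k(0)=0$ and $m_k\le C\eta^{-2}\log N(\eta r_k)$. Write
$$F_k=(f_j:\ j\le k,\ j\equiv k\ {\rm mod}\ L),\qquad\lambda_k=1+10\sum_{j<k,\ j\equiv k\ {\rm mod}\ L}r_j^9 .$$
Note that $\lambda_k\le1+\eta$. The induction hypothesis is that $F_k$ is $\lambda_k$-short and $\|D^2F_k\|\le r_k^{-9}$.

For $k<L$, let $f_k$ be the map $\Psi$ of Lemma \ref{smooth}, with $G$ the identity and $b=r_k$. For $k\ge L$, let $f_k$ be the map given by Lemma \ref{step} for
$$F=F_{k-L},\qquad q=r_{k-L}^9,\qquad a=r_{k-\ell},\qquad b=r_k .$$
This is allowed since $a\le r_{k-L}^{108}=q^{12}$. In both cases the induction hypothesis holds for $F_k$. Moreover, for $x,y\in T$,
\begin{equation}\label{good}
|F_k(x)-F_k(y)|\ge(1-15\eta)|x-y|
\end{equation}
provided $|x-y|\ge r_k$ and, when $k\ge L$, $|x-y|\le r_{k-\ell}$.

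Put $F=(L(1+\eta))^{-1/2}(f_0,f_1,\ldots)$ on $T$, and list its coordinates in this order. Each residue class modulo $L$ contributes at most $(1+\eta)|x-y|^2$ to $\sum_k|f_k(x)-f_k(y)|^2$. This gives the upper bound in \eqref{bilip}.

Let $x\ne y$, and let $k_0$ be the least index with $r_{k_0}\le|x-y|$. Then \eqref{good} applies to $k=k_0,\ldots,k_0+\ell-1$. These indices lie in $\ell$ different residue classes, so the lower bound follows from \eqref{eta}.

It remains to prove \eqref{tail}. Let $k\ge\ell$ be the least index with $r_{k-\ell}\le\delta$. For small $\delta$ we have $k\ge L$ and
$$\sum_{j>k}\sup_T|f_j|\le\frac2\eta\sum_{i\ge1}\delta^{\kappa^i}\le\delta .$$
Now $\eta r_j\ge r_{j+1}$ and $\int_{r_{j+2}}^{r_{j+1}}\frac{du}{u\log(1/u)}=\log\kappa$. Therefore
$$\sum_{j\le k}m_j\le C\sum_{j\le k}\log N(r_{j+1})\le C\Lambda(r_{k+2})\le C\Lambda(\delta^A),$$
where the last step uses $r_{k+2}=r_{k-\ell-1}^{\kappa^{\ell+3}}>\delta^A$.
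\end{proof}

\section{A Lower Bound for Copies Using Majorizing Measures}

Let $X$ be a Gaussian process, normalized so that $\diam(T,d_X)=1$. Let $H$ be either of the functions
$$H(\delta)=\sup_{t\in T}\int_0^\delta\Big(\log\frac1{\mu(B(t,u))}\Big)^{1/2}du,\qquad H(\delta)=\int_0^\delta(\log N(u))^{1/2}du,$$
where $\mu$ is a probability measure on $T$ and balls refer to $d_X$. Let $\Lambda$ and $K_A$ be as in \eqref{defs}.

\begin{theorem}\label{general}
Assume $H(1)<\infty$ and let $A>1$. There are a $K_A$-copy $Y=\sum_ng_n\varphi_n$ of $X$, satisfying \eqref{tail}, and a constant $C$ with the following property. For all sufficiently small $\delta$ and all $\e$ with $C_0H(\delta)\le\e\le1/2$,
$$\P\{\osc Y\le\e\}\ge\exp\big\{-C\Lambda(\delta^A)\log\tfrac1\e\big\}.$$
Here $C_0$ is absolute, while $C$ and the range of $\delta$ depend on $A$, $X$ and $H$.
\end{theorem}

Since $\Lambda(\delta)\preceq\log N(\delta)\,\log\log\frac1\delta$, the entropy numbers enter only through their logarithm, in contrast with \eqref{weber}.

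\begin{proof}
Fix $t_0\in T$ and identify $t$ with $X(t)-X(t_0)\in L^2$. We have $\E\osc X\le CH(1)<\infty$, so Sudakov's inequality gives $\log N(u)\preceq u^{-2}$. Thus Theorem \ref{embed} applies, and $Y(t)=\sum_ng_n\varphi_n(t)$ is a $K_A$-copy of $X$.

Let $m=\lfloor C\Lambda(\delta^A)\rfloor$, with $C$ as in \eqref{tail}. Write $Y=Y'+Y''$, where $Y'$ is the sum of the first $m$ terms. Then $Y'$ and $Y''$ are independent, $d_{Y'}\le d_X$ and $d_{Y''}\le\min(d_X,2\delta)$. Since $H(2\delta)\le2H(\delta)$, the bounds of Dudley and Fernique give, with an absolute constant $C_1$,
$$\E\osc Y'\le C_1H(1),\qquad\E\osc Y''\le C_1H(\delta).$$
Take $C_0=4C_1$ and $R=\max(1,2C_1H(1))$. By Markov's inequality,
$$\P\{\osc Y''\le\e/2\}\ge\tfrac12,\qquad\P\{\osc Y'\le R\}\ge\tfrac12 .$$
A change of variables shows that the standard Gaussian measure $\nu$ on $\R^m$ satisfies $\nu(sU)\ge s^m\nu(U)$ for Borel sets $U$ and $0<s\le1$. Taking $s=\e/2R$, we obtain
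$$\P\{\osc Y\le\e\}\ge\P\{\osc Y'\le\e/2\}\,\P\{\osc Y''\le\e/2\}\ge\frac14\Big(\frac\e{2R}\Big)^m .$$
As $\Lambda(\delta^A)\ge1$ for small $\delta$, the theorem follows.
\end{proof}

\begin{corollary}\label{poly}
Let $X$ be any Gaussian process with $\log N(\e)\preceq(\log\frac1\e)^p$, where $p>0$. For every $K>1$, $X$ has a $K$-copy $Y=\sum_ng_n\varphi_n$ such that
$$\sup_T|\varphi_n|\le C\exp(-cn^{1/p}),\qquad\phi_Y(\e)\preceq(\log\tfrac1\e)^{p+1}.$$
The constants depend on $X$, $p$ and $K$. Polynomial entropy is the case $p=1$.
\end{corollary}

\begin{proof}
The statement is invariant under scaling, so we may assume that the diameter is $1$. Choose $A$ with $K_A\le K$, and let $H$ be the entropy integral. We have $\Lambda(\delta^A)\preceq(\log\frac1\delta)^p$. The first estimate follows from \eqref{tail} and $|\varphi_n|\le1$. Since $H(\delta)\preceq\delta^{2/3}$, the second follows from Theorem \ref{general} with $\delta=\e^2$.
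\end{proof}

\noindent{\bf Example.} The case $p=1$ covers every process on $[0,1]^D$ with $d_X(s,t)\le C|s-t|^\alpha$ for some $\alpha>0$. No lower bound on the increments and no homogeneity are needed. It also covers the tree processes $Z$ of \cite[Section 5]{W} with $N(\e)\approx\e^{-a}$. For these, the estimate $\phi_Z(\e)\succeq\e^{-a}$ of \cite[Theorem 5.2]{W} does not survive an arbitrarily small relative change of the ultrametric.

\section{Recovering a Duality with Entropy Numbers}

Define the upper exponents
$$\gamma(X)=\limsup_{\e\to0}\frac{\log\log N(T,d_X,\e)}{\log\frac1\e},\qquad\tau(X)=\limsup_{\e\to0}\frac{\log\phi_X(\e)}{\log\frac1\e}.$$
The first is the same for all copies of $X$, and the second is not. The infimum of the second is nevertheless determined by the first.

\begin{theorem}\label{dual}
Let $X$ be a Gaussian process with $\gamma=\gamma(X)<2$. Then
$$\inf\{\tau(Y):\ Y\hbox{ is a copy of }X\}=\frac{2\gamma}{2-\gamma}.$$
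More precisely, for every $A>1$ there is a $K_A$-copy $Y$ with $\tau(Y)\le2A\gamma/(2-\gamma)$.
\end{theorem}

The inequality $\ge$ is known. It follows from \cite{KL} and the duality of entropy, and also from \cite{M}. The next lemma gives a short direct proof.

\begin{lemma}\label{sud}
Let $\Delta=\diam(T,d_Y)<\infty$. For $\e>0$ and $0<r\le\Delta$, with an absolute constant $C$,
$$\log N(T,d_Y,r)\le C\Big(\frac{\e^2}{r^2}+\phi_Y(\e)\log\frac{2\Delta}r\Big).$$
\end{lemma}

\begin{proof}
Let $t_1,\ldots,t_M$ lie in a ball $B(t,u)$ and be at mutual distances at least $u/2$. The variable $S=\max_i(Y(t_i)-Y(t))$ satisfies $\P\{S\le\e\}\ge e^{-\phi_Y(\e)}$. By concentration, $\E S\le\e+u\sqrt{2\phi_Y(\e)}$. Sudakov's inequality then gives
$$\log M\le C\big(\e^2u^{-2}+\phi_Y(\e)\big).$$
This bounds the logarithm of the number of balls of radius $u/2$ needed to cover $B(t,u)$. Summing over the radii $u=2^{-k}\Delta>r$, $k\ge0$, gives the result.
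\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
Let $Y$ be a copy with $\tau(Y)<\tau<\infty$. Lemma \ref{sud} with $\e=r^{2/(2+\tau)}$ gives
$$\log N(T,d_Y,r)\preceq r^{-2\tau/(2+\tau)}\log\tfrac1r .$$
Hence $\gamma\le2\tau/(2+\tau)$, that is $\tau\ge2\gamma/(2-\gamma)$.

Conversely, normalize the diameter. The entropy integral $H$ is finite because $\gamma<2$. Let $Y$ be the $K_A$-copy of Theorem \ref{general}. For $\gamma<\gamma'<2$ we have
$$H(\delta)\preceq\delta^{1-\gamma'/2},\qquad\Lambda(\delta^A)\preceq\delta^{-A\gamma'}.$$
Choosing $\delta=c\,\e^{2/(2-\gamma')}$ with $c$ small, we get $\phi_Y(\e)\preceq\e^{-2A\gamma'/(2-\gamma')}\log\frac1\e$. Letting $\gamma'\downarrow\gamma$ proves the second assertion, and letting $A\downarrow1$ proves the first.
\end{proof}

\begin{remark}
The constant $K_A$ tends to infinity as $A\downarrow1$. For $\gamma>0$ we do not know whether the infimum is always attained, nor whether it can be approached with $K$ close to $1$.
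\end{remark}

\section{Copies of Gaussian Independent Sequences}

For particular processes one can do better than Corollary \ref{poly}. Brownian motion, for instance, has a copy of finite rank by Assouad's theorem. Sequences of the kind studied in \cite[Section 4]{W} show that the corollary cannot be improved under its hypothesis, however large $K$ is allowed to be.

\begin{theorem}\label{sharp}
Let $p>0$, $\sigma_n=\exp\{-(\log n)^{1/p}\}$ and $X(n)=\sigma_ng_n$, $n\ge1$. Then $\log N(\e)\preceq(\log\frac1\e)^p$, and every copy $Y$ of $X$ satisfies
$$\phi_Y(\e)\succeq(\log\tfrac1\e)^{p+1}.$$
\end{theorem}

For $p=1$ this is the sequence $g_n/n$.

\begin{lemma}\label{cluster}
Let $t_1,\ldots,t_M$ satisfy $r\le d_Y(t_i,t_j)\le Rr$ for $i\ne j$. Then for $\e\le r/4$,
$$\phi_Y(\e)\ge\frac{\log M}{\log(1+4R)}\,\log\frac r{4\e}.$$
\end{lemma}

\begin{proof}
Among the variables $Y(t_i)-Y(t_1)$ select $\xi_1,\xi_2,\ldots$, each at $L^2$-distance more than $r/4$ from the linear span of the preceding ones, for as long as possible. Suppose that $n$ variables are selected. The projections of all $M$ variables on the span of $\xi_1,\ldots,\xi_n$ have norms at most $Rr$ and mutual distances at least $r/2$. Comparing volumes gives $M\le(1+4R)^n$.

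Given $\xi_1,\ldots,\xi_{k-1}$, the variable $\xi_k$ is Gaussian with standard deviation greater than $r/4$. It therefore lies in $[-\e,\e]$ with conditional probability at most $4\e/r$. Hence $\P\{\osc Y\le\e\}\le(4\e/r)^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The indices with $\sigma_n\le\e/2$ are covered by one ball of radius $\e$, and there are at most $\exp\{(\log\frac2\e)^p\}$ other indices. This gives the entropy bound.

Let $Y$ be a $K$-copy. Put
$$M=\big\lfloor\exp\big\{\tfrac12(\tfrac12\log\tfrac1\e)^p\big\}\big\rfloor,\qquad\sigma=\sigma_{M^2},$$
so that $\sigma\ge\sqrt\e$. We have $\sigma_{M^2+M}/\sigma_{M^2}\to1$ as $M\to\infty$. For small $\e$, the $M$ indices in $(M^2,M^2+M]$ are thus at mutual $d_X$-distances between $\sigma$ and $2\sigma$. Lemma \ref{cluster} applies with $r=\sigma/K$ and $R=2K$, and gives
$$\phi_Y(\e)\ge\frac{\log M}{\log(1+8K)}\,\log\frac1{4K\sqrt\e}\succeq(\log\tfrac1\e)^{p+1}.\qedhere$$
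\end{proof}

\noindent{\bf Example.} Let $X(n)=g_n/(\log n)^\beta$, $n\ge2$, with $\beta>1/2$, and put $\tau_0=2/(2\beta-1)$. By \cite[Corollary 4.3]{W}, $\log\phi_X(\e)\preceq\e^{-\tau_0}$. This is the true order. Indeed $X(n)\to0$ almost surely, so $\sup_n|X(n)|\le\osc X$. With $M=\lfloor\exp(\e^{-\tau_0})\rfloor$ and $\e$ small,
$$\phi_X(\e)\ge\sum_{n=2}^M\P\{|X(n)|>\e\}\ge(M-1)\,\P\big\{|g|>\sqrt{\log M}\big\}\ge M^{1/3}.$$
On the other hand $\gamma(X)=1/\beta$, so that $2\gamma/(2-\gamma)=\tau_0$. By Theorem \ref{dual}, for every $\tau>\tau_0$ there is a copy $Y$ of $X$ with
$$\phi_Y(\e)\preceq\e^{-\tau},\qquad\hbox{whereas}\qquad\phi_X(\e)\succeq\exp(c\,\e^{-\tau_0}),$$
and no copy satisfies the first estimate with $\tau<\tau_0$.

\end{document}
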